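# Traps of an embedding and hidden convexity for classes of nonlinear constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pathfollowing with jumps, when started at an infeasible point, can be trapped in a component of the relaxed feasible set that later vanishes. We study this for classes of systems built from a library of smooth constraint functions of scalar variables, with arbitrary right-hand sides and bounds. Suppose that one function of the library has two everywhere positive partial derivatives, and one has two everywhere negative ones. We prove that the class is free of traps if and only if a single substitution $u=\varphi(x)$, applied to every variable, makes all its feasible sets convex.

For libraries with nowhere vanishing partial derivatives we determine all trap-free classes. We also prove a dichotomy of Schaefer's type for these libraries: feasibility up to a fixed tolerance is polynomial in four explicit cases and NP-hard in all others.

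**Keywords:** Parametric optimization, jumps, hidden convexity, constraint satisfaction

## 1 Introduction

We consider smooth problems

$$(P)\qquad \min\{f(x)\mid x\in M\},\qquad M=\{x\mid G_j(x)\ge b_j,\ j\in J\},$$

with $J$ finite, and connect them with a trivial problem by the embedding

$$P(t)\qquad \min\{tf(x)+(1-t)\|x-x^0\|^2\mid x\in M(t)\},\qquad t\in[0,1],$$

where

$$M(t)=\{x\mid G_j(x)\ge b_j-(1-t)q_j,\ j\in J\}$$

and $x^0$ satisfies the inequalities for $t=0$ strictly.

If $P(t)$ is regular in the sense of Jongen, Jonker and Twilt [15], one can follow a curve of local minimizers and jump to another curve when it ends. The exceptions are certain points of Types 4 and 5, at which a component of $M(t)$ shrinks to a point and disappears [12]. Gómez Bofill [10] gave a sign condition, Condition B, under which these points are never met with increasing $t$. It holds whenever all $q_j$ are negative. But then $x^0$ has to be an interior point of $M$. As noted at the end of [10], this confines the method to classes of constraints for which such a point can be computed.

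With positive $q_j$ any point can serve as $x^0$. The sets $M(t)$ now shrink, and the component being followed may vanish although $M$ is not empty. We ask for which classes of constraints this never happens. Convex constraints form such a class. So do the constraints of geometric programming, which become convex under $u=\log x$ [8]. Are there others?

For us a class is given by a library of functions. Its systems are obtained by applying these functions to arbitrary tuples of scalar variables, with arbitrary right-hand sides and bounds. We prove the following.

- Suppose that the library is *two-sided*: one of its functions has two everywhere positive partial derivatives, and one has two everywhere negative ones. Then the class is free of traps exactly when one substitution $u=\varphi(x)$ makes all its functions quasiconcave (Theorem 1).
- For libraries with nowhere vanishing partial derivatives that are not two-sided, there are three kinds of trap-free classes, up to reflection (Theorem 2).
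- For libraries with nowhere vanishing partial derivatives, feasibility up to a fixed tolerance is either polynomial or NP-hard, and we give the boundary (Theorem 3). It is the boundary of Schaefer's theorem [18], with hidden convexity in place of the affine case.
- Suppose that a library of cost terms contains an increasing and a decreasing one, with nonvanishing derivatives. Then all nonnegative sums of terms have only global local minimizers on all boxes exactly when one substitution makes every term convex (Theorem 4).

Single problems whose Kuhn–Tucker points are all optimal are described by invexity [13, 6, 16]. The kernel appearing there depends on all the variables at once, and in general it gives no convexifying substitution. For classes, the closest results that we know assume a linear structure from the start. Bodirsky, Jonsson and von Oertzen [2] showed that adding to linear programming a semialgebraic relation that is not essentially convex gives an NP-hard problem. Miltzow and Schmiermann [17] classified many continuous constraint problems that contain the addition constraint. We assume no linear constraint apart from bounds, and the main task is to construct the coordinate $\varphi$. Over finite domains, connectedness of solution sets has been studied in [11, 3].

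Section 2 contains the definitions and relates traps to connectedness. Section 3 proves the main theorem and its consequence for Condition B. Section 4 treats monotone libraries and Section 5 objective functions. Section 6 contains concluding remarks.

## 2 Preliminary notions

Throughout, $X\subset\mathbb R$ is an open interval. We borrow the word atom from modelling languages (see e.g. [5]).

**Definition 1**
An *atom* is a $C^\infty$ function $g:X^k\to\mathbb R$, where $k$ may depend on $g$. A *library* is a set $\Gamma$ of atoms, finite or not. A *$\Gamma$-system* is a finite list of inequalities $G_j(x)\ge b_j$ for $x\in X^n$, with arbitrary real $b_j$. Each $G_j$ is either

- $g(x_{i_1},\dots,x_{i_k})$ with $g\in\Gamma$, where indices may repeat, or
- $\pm x_i$, in which case the inequality is called a *bound*.

The bounds are required to confine every variable to a compact subinterval of $X$.

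Two bounds can freeze a variable at a constant. A function obtained from an atom by freezing some of its variables, possibly none, is called a *section*.

**Definition 2**
The library $\Gamma$ is *two-sided* if it has sections $g^+,g^-:X^2\to\mathbb R$ with

$$\partial_1g^+,\ \partial_2g^+>0,\qquad \partial_1g^-,\ \partial_2g^-<0\qquad\text{on }X^2.$$

It is *monotone* if no partial derivative of any of its atoms has a zero.

Thus a two-sided library can express one constraint of covering type and one of packing type. Its other atoms are arbitrary.

**Definition 3**
A *scale* is a $C^1$ function $\varphi:X\to\mathbb R$ whose derivative is positive and locally Lipschitz. Given a scale, put

$$\hat g(u)=g(\varphi^{-1}(u_1),\dots,\varphi^{-1}(u_k)).$$

The library is *convexifiable* if there is one scale for which $\hat g$ is quasiconcave for all $g\in\Gamma$.

In that case the feasible set of every $\Gamma$-system is convex in the variables $u_i=\varphi(x_i)$.

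### 2.1 Traps

By an *embedding* of a $\Gamma$-system we mean the family $M(t)$ of the introduction, with all $q_j>0$, such that the inequalities for $t=0$ also form a $\Gamma$-system.

**Definition 4**
An embedding is *trapped* if $M(1)\neq\emptyset$ and some connected component of $M(0)$ does not meet $M(1)$. The library $\Gamma$ is *trap-free* if no embedding of a $\Gamma$-system is trapped.

All sets $M(t)$ lie in $M(0)$. Hence a method that starts in such a component and moves through feasible points cannot arrive at $t=1$. This holds for every objective, and for every combination of continuation, reversals of $t$ in $[0,1]$ and jumps along feasible descent paths.

We say that a system has a *gap* if the projection of its feasible set onto some coordinate axis is neither empty nor an interval.

**Proposition 1**
*For every library the following are equivalent:*

*a) $\Gamma$ is trap-free.*

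*b) The feasible set of every $\Gamma$-system is connected or empty.*

*c) No $\Gamma$-system has a gap.*

*If they fail, there is a trapped embedding with equal $q_j$ whose target system is strictly feasible. It remains trapped under all uniformly small perturbations of the $G_j$.*

**Proof:**
Clearly b) implies a).

Assume c). We use a betweenness argument going back to Menger (compare [4]). Suppose that a feasible set is the union of two disjoint nonempty compact sets. Choose $x$ in one and $y$ in the other at least $\ell_1$-distance, and add the bounds describing the box spanned by $x$ and $y$. Since there is no gap, this box contains a feasible point $z\ne x,y$. It is closer to both $x$ and $y$ than they are to each other, so it belongs to neither set. This proves b).

Now let a system $S$ have a gap in $x_1$. Then there are solutions $x^\pm$ and a number $m$ with $x_1^-<m<x_1^+$ such that no solution has $x_1=m$. Let $S_\delta$ be the system with all right-hand sides lowered by $\delta$. By compactness we can choose $\delta>0$ so that $S_{3\delta}$ is a $\Gamma$-system without solutions on $\{x_1=m\}$, and $m+\delta<x_1^+$.

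Let $x^0$ maximize $x_1$ among the solutions of $S_\delta$ with $x_1\le m$. As target take $S_\delta$ together with $x_1\ge x_1^0+\delta$, and put $q_j=2\delta$. Then:

- $x^0$ is strictly feasible for $t=0$, and $x^+$ is strictly feasible for $t=1$;
- $M(0)$ misses $\{x_1=m\}$, and $M(1)$ misses $\{x_1\le m\}$.

So the component of $x^0$ misses $M(1)$. By compactness these properties survive small perturbations. □

In particular, such a trap cannot be removed by a small perturbation that makes the problem regular. Conversely, let $\Gamma$ be trap-free and $M(1)\ne\emptyset$. For $t<1$ the set $M(t)$ is connected and has interior points, so it has no isolated point. The singularities without a jump therefore do not occur for $t<1$.

We use Condition B of [10] in the following form, which makes sense without regularity.

**Condition B**
If $x\in M(t)$, and $\mu\ge0$ is a nonzero vector supported on the active indices with $\sum_j\mu_jDG_j(x)=0$, then

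$$\sum_j\mu_j\,\frac{\partial}{\partial t}\big(G_j(x)-b_j+(1-t)q_j\big)>0.$$

For $q>0$ the sum is negative. The condition then says that no such $\mu$ exists, which is the Mangasarian–Fromovitz constraint qualification (MFCQ).

## 3 Main result

**Theorem 1**
*A two-sided library is trap-free if and only if it is convexifiable.*

We need two lemmas, which hold for every library. The first turns a saddle into a gap.

**Lemma 1**
*Assume that no $\Gamma$-system has a gap. Let $G_1,\dots,G_m$ be atoms of $\Gamma$ applied to variables $x\in X^n$. Let $a\in X^n$, $h\in\mathbb R^n$ and $\mu\in\mathbb R^m_+$ satisfy*

$$DG_j(a)h=0\ \text{ for all }j,\qquad \sum_j\mu_j\,\partial_iG_j(a)=0\ \text{ for all }i\text{ with }h_i\ne0 .$$

*Then $\sum_j\mu_jD^2G_j(a)[h,h]\le0$.*

**Proof:**
Take a counterexample in which $h$ has as few nonzero entries as possible. Freeze the variables with $h_i=0$, and regard $G=(G_1,\dots,G_m)$ as a function of the others. Say that $h_1\neq0$.

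The vectors $\mu\ge0$ with $\mu^TDG(a)=0$ form a pointed polyhedral cone. The sum in the assertion is linear in $\mu$, so it is positive on an extreme ray. Take $\mu$ on this ray with $\sum\mu_j=1$, and delete the functions with $\mu_j=0$. Now $\mu>0$ spans the left kernel of $DG(a)$, so the range of $DG(a)$ is $\mu^\perp$.

Put $L=\sum\mu_jG_j$ and $c=\frac12D^2L(a)[h,h]>0$. There is a vector $w$ with

$$DG_j(a)w+\tfrac12D^2G_j(a)[h,h]=c\qquad\text{for all }j.$$

Hence $G_j(a\pm sh+s^2w)=G_j(a)+cs^2+o(s^2)$. For small $s>0$, both points $a\pm sh+s^2w$ solve the system

$$G_j(x)\ge G_j(a)+\tfrac c2s^2,\qquad |x_i-a_i|\le2s\|h\|_\infty .$$

Their first coordinates lie on opposite sides of $a_1$. As there is no gap, the system has a solution $x^s$ with $x_1^s=a_1$.

Let $z$ be a limit point of $(x^s-a)/s$ as $s\downarrow0$. Then $z_1=0$ and $DG(a)z\ge0$. Multiplication by $\mu>0$ shows that $DG(a)z=0$. From $DL(a)=0$ and $L(x^s)-L(a)\ge cs^2/2$ we get $D^2L(a)[z,z]\ge c$. So $z$ gives a counterexample with fewer nonzero entries, a contradiction. □

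A *tangent* is a triple $(g,a,h)$ with $g\in\Gamma$ and $Dg(a)h=0$. A function $E:X\times\mathbb R\to\mathbb R$ with $E(\alpha,0)=0$ for all $\alpha$ is *admissible* for this tangent if

$$D^2g(a)[h,h]\le\sum_i\partial_ig(a)\,E(a_i,h_i).\tag{1}$$

A tangent of a section is regarded as a tangent of its atom, with $h_i=0$ at the frozen variables.

**Lemma 2**
*If no $\Gamma$-system has a gap, then every finite set of tangents has a common admissible function.*

**Proof:**
Introduce one variable $x_{(\alpha,\eta)}$ for each pair $(\alpha,\eta)=(a_i,h_i)$ that occurs. To the tangent $\tau=(g,a,h)$ assign

$$G_\tau=g\big(x_{(a_1,h_1)},\dots,x_{(a_k,h_k)}\big).$$

Consider the point with coordinates $x_{(\alpha,\eta)}=\alpha$ and the direction with coordinates $\eta$. There the first directional derivative of $G_\tau$ is zero, and the second is the left side of (1). Moreover, $\partial G_\tau/\partial x_{(\alpha,\eta)}$ is the coefficient of $E(\alpha,\eta)$ in (1).

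By Farkas' lemma, the inequalities (1) are solvable unless some nonnegative combination cancels all unknowns $E(\alpha,\eta)$, $\eta\neq0$, and has a positive left side. Lemma 1 excludes this. □

Indexing variables by tuples is the indicator construction of constraint satisfaction [14]. Obtaining a kernel from a theorem of the alternative is familiar from invexity [16], and a second-order form of invexity appears in [6].

**Proof of Theorem 1:**
A convexifiable library satisfies b) of Proposition 1. Conversely, let $\Gamma$ be two-sided and trap-free. We first bound the admissible functions, then reduce them to a function of one variable, and finally integrate that function to a scale.

For $s\ne0$ put $E_s(\alpha,\eta)=E(\alpha,s\eta)/s^2$. If $E$ is admissible for $(g,a,sh)$, then $E_s$ is admissible for $(g,a,h)$. Convex combinations also preserve admissibility.

**Part I:** *There is a continuous function $C:X\to(0,\infty)$ such that every finite set $T$ of tangents has an admissible function, even in $\eta$, with*

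$$|E(\alpha,\eta)|\le C(\alpha)\eta^2\qquad\text{for all }\alpha,\eta.\tag{2}$$

The argument below uses (1) for finitely many tangents, which are determined by $T$ alone. Apply Lemma 2 to these tangents and their negatives, and replace $E$ by $(E+E_{-1})/2$. We may thus assume that $E$ is even in $\eta$ and admissible for every tangent used. For $\eta>0$ write $e(\alpha,\eta)=E(\alpha,\eta)/\eta$.

Fix $\beta\in X$, and define the positive continuous functions

$$\lambda(\alpha)=\frac{\partial_1g^+}{\partial_2g^+}(\alpha,\beta),\qquad\kappa(\alpha)=\frac{\partial_1g^-}{\partial_2g^-}(\alpha,\beta).$$

At the point $(\alpha,\beta)$, apply (1) to $g^+$ with $h=(\eta,-\lambda(\alpha)\eta)$ and to $g^-$ with $h=(\eta,-\kappa(\alpha)\eta)$. Dividing by $|\partial_1g^\pm|\eta$ gives

$$e(\alpha,\eta)+e(\beta,\lambda(\alpha)\eta)\ge-C_1(\alpha)\eta,\tag{3}$$

$$e(\alpha,\eta)+e(\beta,\kappa(\alpha)\eta)\le C_1(\alpha)\eta,\tag{4}$$

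where $C_1$ is continuous and depends only on $g^\pm$ and $\beta$.

Put $\lambda_0=\lambda(\beta)$, $\kappa_0=\kappa(\beta)$ and

$$\bar e(\alpha,\eta)=e(\alpha,\eta)+e(\alpha,\lambda_0\eta).$$

By (3), $\bar e(\beta,\eta)\ge-C_1(\beta)\eta$. For an upper bound we use the identity

$$\begin{aligned}\bar e(\beta,\eta)={}&\big[e(\beta,\eta)+e(\beta,\kappa_0\eta)\big]+\big[e(\beta,\lambda_0\eta)+e(\beta,\kappa_0\lambda_0\eta)\big]\\&-\big[e(\beta,\kappa_0\eta)+e(\beta,\lambda_0\kappa_0\eta)\big].\end{aligned}$$

The first two brackets are bounded above by (4), and the third is bounded below by (3). Hence $|\bar e(\beta,\eta)|\le C_2\eta$ with a constant $C_2$ independent of $T$.

Adding (3) for $\eta$ and for $\lambda_0\eta$ yields

$$\bar e(\alpha,\eta)\ge-\bar e(\beta,\lambda(\alpha)\eta)-(1+\lambda_0)C_1(\alpha)\eta .$$

In the same way (4) yields an upper bound. So $|\bar e(\alpha,\eta)|\le C(\alpha)\eta$ with a continuous $C$ independent of $T$.

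The function

$$\bar E=\frac{E+\lambda_0E_{\lambda_0}}{1+\lambda_0}$$

is admissible for $T$, and it equals $|\eta|\,\bar e(\alpha,|\eta|)/(1+\lambda_0)$ for $\eta\ne0$. It therefore satisfies (2) at the pairs $(a_i,\pm h_i)$ occurring in $T$. Set it equal to zero at all other pairs.

**Part II:** *There is a locally bounded Borel function $\gamma:X\to\mathbb R$ such that*

$$D^2g(a)[h,h]\le\sum_i\partial_ig(a)\,\gamma(a_i)\,h_i^2\tag{5}$$

*for all tangents with $Dg(a)\ne0$.*

The functions that are even in $\eta$ and satisfy (2) form a compact convex set in the product topology. Each inequality (1) defines a closed convex subset. By Part I these subsets have the finite intersection property, so their intersection is nonempty.

The commuting continuous linear maps $E\mapsto E_s$, $s>0$, preserve this intersection. The Markov–Kakutani theorem [9, V.10.6] states that a commuting family of continuous affine self-maps of a nonempty compact convex set has a common fixed point. Such a fixed point has the form $E(\alpha,\eta)=\gamma_0(\alpha)\eta^2$ with $|\gamma_0|\le C$.

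The function $\gamma_0$ need not be measurable. Let $\gamma$ be its upper semicontinuous envelope. Given a tangent with $Dg(a)\ne0$, choose points $a^\nu\to a$, coordinate by coordinate, such that $\gamma_0(a_i^\nu)\to\gamma(a_i)$ for each $i$. The projections $h^\nu$ of $h$ onto $\ker Dg(a^\nu)$ converge to $h$. Passing to the limit in (1) for $(g,a^\nu,h^\nu)$ gives (5).

**Part III:** *The scale with $\varphi'=\exp\int\gamma$ makes every $\hat g$ quasiconcave.*

We adapt the classical second-order test for quasiconcavity (see [1]). Let $x(s)$ be a $\varphi$-segment, that is, a curve for which each $\varphi(x_i(s))$ is affine in $s$. Then $\dot x$ is Lipschitz, and $\ddot x_i=-\gamma(x_i)\dot x_i^2$ almost everywhere. For $\theta(s)=g(x(s))$ it follows that $\theta''=B_{x(s)}(\dot x(s))$ almost everywhere, where

$$B_x(h)=D^2g(x)[h,h]-\sum_i\partial_ig(x)\gamma(x_i)h_i^2 .$$

Suppose that $Dg(x(s_0))\neq0$. For $s$ near $s_0$, the vector $\dot x(s)$ lies within a constant times $|\theta'(s)|$ of $\ker Dg(x(s))$. On this kernel $B_{x(s)}\le0$ by (5), and the coefficients of $B$ are locally bounded. Hence $\theta''\le A|\theta'|$ almost everywhere near $s_0$, for some constant $A$. Gronwall's inequality, applied to $\max(\theta',0)$, gives:

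$$\text{if }\theta'(s_0)=0,\text{ then }\theta\text{ is nonincreasing on a right neighbourhood of }s_0.\tag{6}$$

Let $c$ be a regular value of $g$ and $U=\{g>c\}$. This set is an increasing union of feasible sets of $\Gamma$-systems, so it is connected by Proposition 1. Fix $x\in U$. Let $V$ consist of those $y\in U$ for which the $\varphi$-segment from $x$ to $y$ lies in $U$. It is open and contains $x$.

If $y\in U$ is a limit of points of $V$, then $\theta\ge c$ on the segment from $x$ to $y$, with strict inequality at both ends. Were the value $c$ attained, the last parameter at which it is attained would contradict (6). Thus $V$ is closed in $U$, and $V=U$.

So $\{\hat g>c\}$ is convex for every regular value $c$. These values are dense by Sard's theorem, and therefore $\hat g$ is quasiconcave. □

**Remark 1**
If the atoms have no critical points, (6) gives quasiconcavity directly. A two-sided library of such atoms is therefore trap-free exactly when the *linear* inequalities (5) have a locally bounded solution $\gamma$.

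For example, let $X=(0,\infty)$ and $r,s>0$, and let $\Gamma$ consist of $x^r+y^r+z^r$ and $-(x^s+y^s+z^s)$. At $a=(\alpha,\alpha,\alpha)$ and $h=(1,-1,0)$, condition (5) reads $r-1\le\alpha\gamma(\alpha)\le s-1$. So there are traps if $r>s$. For $r\le s$ the scale $\varphi(x)=x^r$ convexifies $\Gamma$.

**Corollary 1**
*Let $\Gamma$ be two-sided. Condition B holds for $0\le t<1$ in every embedding of a solvable $\Gamma$-system if and only if $\Gamma$ is convexifiable and every critical point of an atom is a global maximizer of that atom.*

**Proof:**
Assume the two latter properties. Let $x\in M(t)$ with $t<1$, let $y\in M(1)$, and put

$$\xi_i=\frac{\varphi(y_i)-\varphi(x_i)}{\varphi'(x_i)}.$$

An active constraint satisfies $G_j(y)>G_j(x)$. Let $g$ be its atom (or $\pm$ the identity, for a bound), and let $u,v$ be the images under $\varphi$ of its arguments at $x,y$. Then $D\hat g(u)\neq0$, and the convex set $\{\hat g\ge\hat g(u)\}$ contains a ball of some radius $r>0$ about $v$. Hence

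$$DG_j(x)\xi=D\hat g(u)(v-u)\ge r\|D\hat g(u)\|>0,\tag{7}$$

which is MFCQ.

Conversely, in a trapped embedding let $\bar t<1$ be the last parameter at which the trapped component meets $M(t)$. MFCQ fails at the points of this intersection, since otherwise the component would survive beyond $\bar t$. So Condition B implies that $\Gamma$ is trap-free, and Theorem 1 applies.

Finally, suppose that $Dg(a)=0$ and $g(y)>g(a)$. Take the system $g\ge g(y)$ with loose bounds, and $q=2(g(y)-g(a))$ for this constraint. Condition B fails at $x=a$, $t=1/2$. □

**Remark 2**
The scale need not be known in order to solve a system. Let $\Gamma$ be finite and convexifiable, with atoms without critical points. Let a system have a solution $y\in K^n$, where $K\subset X$ is a compact interval.

Let $\Delta>0$ be the largest violation at $x\in K^n$. By (7), every constraint violated by at least $\Delta/2$ has $DG_j(x)\xi\ge c\Delta$. Also $\xi_i$ has the sign of $y_i-x_i$, and $|\xi_i|\le C|y_i-x_i|$. Now minimize the largest linearized violation over $x'\in K^n$ with $\|x'-x\|_\infty\le c'\Delta$. Compare with a step along $\xi$, and note that the linearization error is $O((c'\Delta)^2)$. For small $c'$ the true violation drops by at least $c''\Delta^2$.

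Thus $O(1/\varepsilon)$ linear programs reach violation $\varepsilon$. The constants depend only on $\Gamma$ and $K$, and not on the size of the system.

## 4 Monotone libraries

In a monotone library each variable of an atom is either increasing or decreasing. If the library is not two-sided then, after replacing $x$ by $-x$ if necessary, every atom has at most one decreasing variable. We treat this case first.

Call such an atom *mixed* if it has a decreasing variable $a_0$ and increasing variables $a_1,\dots,a_k$, $k\ge1$. For a mixed atom put

$$\pi_i(a)=-\partial_ig(a)/\partial_0g(a)>0 .$$

A *weight* is a positive Borel function $w$ on $X$ such that $w$ and $1/w$ are locally bounded.

**Theorem 2**
*Let $\Gamma$ be monotone, and let every atom have at most one decreasing variable. Then $\Gamma$ is trap-free if and only if at least one of the following holds.*

*(H1) For some scale, every mixed $\hat g$ is quasiconcave on each segment $[u,v]$ with $u\le v$.*

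*(H2) For some weight, $\sum_i\pi_i(a)w(a_i)\le w(a_0)$ for all mixed atoms and all $a$.*

*(H3) For some weight, $\pi_i(a)w(a_i)\ge w(a_0)$ for all mixed atoms, all $a$ and all $i$.*

**Proof:**

**Part I: sufficiency.** The coordinatewise maximum of two solutions is a solution. So it suffices to connect solutions $x\le y$. A path in the box between them satisfies all constraints that are not mixed. We check the mixed ones.

Under (H1), take the $\varphi$-segment.

Under (H2), start at $y$ and lower each coordinate with speed $w$ until it reaches $x$. While the decreasing variable of a constraint moves, $G_j$ does not decrease. After it has stopped, $G_j\ge G_j(x)$.

Under (H3), start at $x$ and raise each coordinate with speed $w$ until it reaches $y$. While some increasing variable of a constraint moves, $G_j$ does not decrease. After all of them have stopped, $G_j\ge G_j(y)$.

**Part II: necessity.** We may assume that a mixed atom exists. Fix one, and freeze all but one of its increasing variables. Let $\pi(\alpha,\alpha')$ be the resulting ratio $\pi_i$ at $a_i=\alpha$, $a_0=\alpha'$. Fix also $\beta\in X$.

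Let $W(\alpha)\subset[0,\infty)$, $\alpha\in X$, be the smallest family of sets such that:

- $0\in W(\alpha)$ for all $\alpha$, and $1\in W(\beta)$;
- for every mixed atom and every $a$, if $\eta_i\in W(a_i)$ for $i=1,\dots,k$, then $\sum_i\pi_i(a)\eta_i\in W(a_0)$.

By induction, $W(\beta)$ is closed under multiplication. Also $\pi(\beta,\alpha)\in W(\alpha)$ and $\pi(\alpha,\beta)W(\alpha)\subset W(\beta)$.

If $W(\beta)\subset[0,1]$, then $w(\alpha)=\sup W(\alpha)$ satisfies the inequality in (H2). If $W(\beta)\setminus\{0\}\subset[1,\infty)$, then $w(\alpha)=\inf(W(\alpha)\setminus\{0\})$ satisfies the inequality in (H3). In both cases $w(\alpha)$ lies between $\pi(\beta,\alpha)$ and $1/\pi(\alpha,\beta)$. Passing to the upper semicontinuous envelope preserves the inequalities, as in the proof of Theorem 1, and gives a weight.

It remains to prove (H1) when $W(\beta)$ contains numbers $0<\rho_-<1<\rho_+$. For every mixed atom and every $i$, the number

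$$\pi(\beta,a_i)\,\pi_i(a)\,\pi(a_0,\beta)\tag{8}$$

belongs to $W(\beta)$.

Suppose first that each function (8) is constant in $a$. Applied to the fixed atom, this shows that $\pi(\beta,\alpha)\pi(\alpha,\beta)$ is constant. With $w=\pi(\beta,\cdot)$, each $\pi_i(a)w(a_i)/w(a_0)$ is then constant. For the scale with $\varphi'=1/w$, the gradient of each mixed $\hat g$ has a fixed direction. So $\hat g$ is monotone on every segment, and (H1) holds.

Now suppose that some function (8) is not constant. We use only tangents of mixed atoms with $h\ge0$, for which $h_0=\sum_i\pi_i(a)h_i$. As before, finitely many of them are needed for a given finite set $T$, and Lemma 2 provides an admissible $E$. With $e=E/\eta$ and $h\neq0$, inequality (1) gives

$$e(a_0,h_0)\le\sum_{i\ge1:\,h_i>0}\frac{\pi_i(a)h_i}{h_0}\,e(a_i,h_i)+C_g(a)h_0,\tag{9}$$

where $C_g$ is continuous. The coefficients in the sum add up to one. By induction, each positive $\rho\in W(\alpha)$ has a constant $C_\rho$ such that

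$$e(\alpha,\rho\eta)\le e(\beta,\eta)+C_\rho\eta .$$

Letting $a$ run through a suitable segment in (8), we obtain a compact interval $I\subset W(\beta)$ of positive length on which $C_\rho$ can be taken bounded. Every $s\in[1/2,2]$ is a product of a bounded number of factors from $I\cup\{\rho_-,\rho_+\}$. Using this for $s$ and for $1/s$, we get $|e(\beta,s\eta)-e(\beta,\eta)|\le C\eta$. Summing a geometric series gives

$$|e(\beta,\eta)-e(\beta,\eta')|\le C'\eta\qquad(0<\eta'\le\eta).$$

Apply (9) to the fixed section, once from $\beta$ to $\alpha$ and once from $\alpha$ to $\beta$. For a sufficiently small $\eta'$, chosen from $T$ alone, this yields

$$|e(\alpha,\eta)-e(\beta,\eta')|\le C(\alpha)\eta$$

at all pairs with $\eta>0$ occurring in $T$. Here $C(\alpha)$ is continuous and independent of $T$. Subtracting $e(\beta,\eta')\eta$ from $E(\alpha,\eta)$ does not affect (1), because $Dg(a)h=0$. Hence $T$ has an admissible function satisfying (2) for $\eta\geq0$.

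Parts II and III of the proof of Theorem 1 now apply to nonnegative tangents and nondecreasing $\varphi$-segments. The only change is that a direction is made tangent by adjusting $h_0$ instead of projecting, which keeps it nonnegative. There are no critical points, so (6) gives (H1). □

**Remark 3**
Two-sidedness cannot be dropped from Theorem 1. Let $X=\mathbb R$, $F(x)=(3x+\sin x)/4$ and $\Gamma=\{x-z,\ F(x)-z\}$. Then (H2) holds with $w=1$.

A convexifying scale would turn every translation, and also its inverse, into a concave map. These maps would be affine, which forces $\varphi'(x)=ce^{\gamma x}$ with a constant $\gamma$. The second atom would then require $F''\le\gamma F'(1-F')$. This fails for small negative $x$.

### 4.1 A complexity dichotomy

Fix a finite $\Gamma_0\subset\Gamma$, a compact interval $K\subset X$ and a rational $\varepsilon>0$. The associated *feasibility problem* has as input a $\Gamma_0$-system with rational right-hand sides. It must be accepted if it has a solution in $K^n$. It must be rejected if no point of $K^n$ satisfies all its inequalities up to $\varepsilon$.

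We call $\Gamma$ *tractable* if each of these problems is solvable in polynomial time, and *NP-hard* if one of them is NP-hard.

**Theorem 3**
*A monotone library is tractable in each of the following cases:*

*a) every atom has at most one decreasing variable;*

*b) every atom has at most one increasing variable;*

*c) every atom has at most two variables;*

*d) the library is convexifiable.*

*Every other monotone library is NP-hard.*

**Proof:**
Round the right-hand sides down to multiples of $\varepsilon/2$. Constraints with very small right-hand sides can be deleted, and very large ones lead to rejection. Finitely many types of constraints remain, so all information needed about them fits in a fixed table.

In cases a)–c), choose a finite grid in $K$ such that rounding to it changes each constraint function by at most $\varepsilon/2$. Lower the right-hand sides by a further $\varepsilon/2$ and look for a solution on the grid. The resulting relations are preserved by the coordinatewise maximum, minimum and median, respectively. Constraint problems on a finite set that are preserved by one of these operations are solvable in polynomial time [14].

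In case d), normalize $\varphi(K)=[0,1]$. For each type choose a rational polytope in $[0,1]^k$ lying between $\{\hat g\ge b\}$ and $\{\hat g\ge b-\varepsilon/2\}$, both taken within $[0,1]^k$. It then suffices to solve a system of linear inequalities.

If a)–d) all fail, then $\Gamma$ is two-sided, has a section $g^0$ of three variables, and is not convexifiable. By Theorem 1 and Proposition 1 some system has a gap. As in [2], we use the gap to encode a Boolean variable. Adding two bounds, we obtain a system in which $x_1$ takes exactly two values $\alpha<\beta$.

On $\{\alpha,\beta\}^2$, a suitable inequality for $g^+$ excludes only $(\alpha,\alpha)$, and one for $g^-$ excludes only $(\beta,\beta)$. Together they express negation. On $\{\alpha,\beta\}^3$ the function $g^0$ attains its minimum at exactly one corner, so a suitable inequality excludes only this corner. With negation this expresses every clause of length three, and we have a reduction from 3-SAT.

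Only finitely many right-hand sides are used. By compactness, if a copy of the gap system holds up to a small $\varepsilon$, then its first variable is close to $\alpha$ or $\beta$. By continuity the three inequalities still exclude the same corners. The reduction therefore works for a fixed tolerance, also after the right-hand sides are replaced by slightly smaller rationals. □

The proof does not use monotonicity in case d). For hardness it uses only the sections $g^+$, $g^-$ and $g^0$. So let $\Gamma$ be any two-sided library with a section of three variables whose partial derivatives do not vanish. Then, unless P = NP, $\Gamma$ is tractable exactly when it is trap-free.

## 5 Objective functions

Let $\Phi$ be a set of atoms. A *$\Phi$-objective* is a finite nonnegative linear combination of members of $\Phi$, each applied to some tuple of variables.

**Theorem 4**
*Suppose that $\Phi$ has two sections of one variable, one with positive and one with negative derivative on $X$. The following are equivalent:*

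*a) On every compact box, every local minimizer of every $\Phi$-objective is a global minimizer.*

*b) For one scale, $\hat f$ is convex for all $f\in\Phi$.*

**Proof:**
Clearly b) implies a). Assume a), and let $\Gamma$ consist of the negatives of all $\Phi$-objectives. This library is two-sided.

We claim that a system consisting of one constraint $F\le c$ and bounds has no gap. Otherwise let $v(s)$ be the minimum of $F$ over the slice $x_1=s$ of the box. This function is continuous, and there are $s_1<s_0<s_2$ with $v(s_1),v(s_2)<v(s_0)$. Moving $s_1$ to the right, we can arrange that

$$\min_{[s_0,s_2]}v<\min_{[s_1,s_0]}v<v(s_0).$$

Restrict the box to $s_1\le x_1\le s_2$. A minimizer of $F$ over its part $x_1\le s_0$ is then a local minimizer that is not global. This proves the claim.

The proof of Theorem 1 used the absence of gaps in two places. The first is the connectedness of $\{g>c\}$, which involves only one constraint besides bounds. The second is Lemma 1. There we may now replace $G_1,\dots,G_m$ by the single function $\sum\mu_jG_j\in\Gamma$, after which its proof also involves only one constraint besides bounds. Hence one scale makes every $\Phi$-objective quasiconvex.

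In particular, $\hat f(u)+\hat f(v)$ is quasiconvex in $(u,v)$ for each $f\in\Phi$ (compare [7]). It has the same value at $(u,v)$ and at $(v,u)$, so

$$2\hat f\Big(\frac{u+v}2\Big)\le\hat f(u)+\hat f(v).$$

Being continuous, $\hat f$ is convex. □

## 6 Concluding remarks

For two-sided classes of constraints, there are two possibilities. Either the class is convex after a change of scale, or some strictly feasible system traps the embedding, and does so stably under perturbation. In the second case the interior point required in [10] cannot be dispensed with. If the library also has a section of three variables with nonvanishing partial derivatives, no polynomial algorithm can take its place unless P = NP.

The results concern whole classes, closed under changes of the right-hand sides and of the tuples of variables. A particular nonconvex problem can of course be free of traps. Our proof uses compactness and gives no bound on the size of the smallest trapped system.

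Two cases remain open. One is that of libraries which are neither two-sided nor monotone. The other is that of variables with values in a manifold, where coordinate bounds are not available. There the natural analogue of (5) expresses quasiconcavity along the geodesics of a spray, and one may ask whether geodesic convexity is necessary in the same sense.
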